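# Max, Not Sum: Minimax Regret in Non-Convex Contextual Bandits with Two-Point Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We study adversarial contextual bandits with $d$-dimensional actions and Lipschitz, possibly non-convex, losses. The benchmark is the best Lipschitz or Hölder policy, from a class of metric entropy $\varepsilon^{-p}$. With full information, the minimax regret is of order $T^{1-1/\max\{p,2\}}$ up to logarithms. Eldowa and Gaillard (2026) showed that observing only the loss difference of two actions is enough to recover this rate for sufficiently smooth policies or in low dimension. Cesa-Bianchi et al. (2017) obtained slower rates for one-sided and for one-point feedback. To our knowledge, the minimax exponent has remained open in all three models.

We determine it. Against an oblivious adversary, the minimax regret with two-point feedback is $T^{1-1/\max\{p,d,2\}+o(1)}$. The two dimensions thus enter through their maximum, and two evaluations are as good as full information, up to a factor $T^{o(1)}$, exactly when $d\le\max\{p,2\}$. The same algorithm attains the full-information exponent under one-sided feedback, and the optimal regret $T^{1-1/(\max\{p,d\}+2)+o(1)}$ under one-point feedback. Obliviousness is necessary: an adversary that reacts to past actions forces regret $\Omega(T^{1-1/(p+d)})$ with two points and $\Omega(T^{1-1/(p+d+2)})$ with one.

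**Keywords:** contextual bandits, two-point feedback, nonparametric policies, oblivious adversary

## 1 Introduction

In each of $T$ rounds, a learner sees a context $x_t\in[0,1]^D$, acts in $[0,1]^d$, and pays according to a Lipschitz loss $\ell_t$. It competes with all $\alpha$-Hölder maps from contexts to actions, where $0<\alpha\le1$. Put $p=D/\alpha$. If $\ell_t$ is revealed after each round, chaining gives regret $\widetilde O(T^{1-1/\max\{p,2\}})$, and the exponent does not depend on $d$.

Partial feedback appears to change this. At resolution $\varepsilon$ there are about $\varepsilon^{-p}$ context cells and $\varepsilon^{-d}$ actions. Exploring every action in every cell gives the classical one-point regret $\widetilde O(T^{1-1/(p+d+2)})$.

Two evaluations of the same loss reduce the variance of this exploration, because their difference is at most the distance between the two actions. Eldowa and Gaillard (2026) exploit this through a hierarchical discretization. They improve on the one-point rates and reach the full-information rate in some cases. A smaller variance, however, does not by itself reduce the number $\varepsilon^{-(p+d)}$ of cell–action pairs. This raises our first question.

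> *Q1: What is the minimax regret with two-point feedback, and when does it match full information?*

There is reason to hope that most pairs need never be visited. A Hölder policy takes similar actions in nearby cells, so a region of actions could be tested in a few cells and then used in the others. But the losses are arbitrary across cells and across time. The value of a region also shows only after a finer policy has been learned inside it, and the learner pays for every test. Finally, an adversary that sees where the tests take place could make them unrepresentative. This leads to a second question.

> *Q2: Does the minimax exponent depend on whether the adversary can react to the learner?*

### 1.1 Our Contributions

We answer both questions. Write a regret bound as $T^{1-1/e+o(1)}$. The table lists the values of $e$.

| Feedback | Earlier upper bound | Oblivious adversary, tight (Theorems 4, 5) | Reactive adversary (Theorem 6) |
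|---|---|---|---|
| Two-point | full-information value in special cases | $\max\{p,d,2\}$ | at least $p+d$ |
| One-sided, $d=1$ | $p+2/3$, for $\alpha=1$ and $p\ge2$ | $\max\{p,2\}$ | not studied |
| One-point | $p+d+2$ | $\max\{p,d\}+2$ | at least $p+d+2$ |

For example, take Lipschitz policies with $D=d=2$ and two-point feedback. The minimax regret is $T^{1/2+o(1)}$ against an oblivious adversary and $\Omega(T^{3/4})$ against a reactive one.

All three upper bounds follow from one composition theorem (Theorem 3). Suppose there are $N$ cells and $N$ options, and each cell–option pair has a learner with regret $\rho\sqrt n$ over $n$ rounds. Spreading the rounds over all pairs costs $\rho N\sqrt n$. We show that competing with the best option common to all cells costs only $\widetilde O((\rho+r)\sqrt{Nn})$, where $r$ bounds the feedback.

### 1.2 Related Work

**Nonparametric contextual learning:** Hazan and Megiddo (2007) studied regret against Lipschitz policies. For $\alpha=d=1$ and $D\ge2$, Cesa-Bianchi et al. (2017) proved bounds of order $T^{(D-1)/D}$, $T^{(D-1/3)/(D+2/3)}$ and $T^{(D+2)/(D+3)}$ for full, one-sided and one-point feedback. Lower bounds involving the sum of the dimensions are known when mean losses are Lipschitz in both context and action (Lu et al., 2010; Slivkins, 2014). The best policy in those instances jumps between cells, so these bounds do not apply to our benchmark.

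**Two-point feedback:** Agarwal et al. (2010) introduced this model for convex losses. Recent work treats Lipschitz bandits (Eldowa et al., 2026), pricing (Dai et al., 2026) and ordered experts (Zuo, 2026). The closest work is Eldowa and Gaillard (2026), whose protocol we adopt. They also cover general policy classes and smoothness above one, which we do not.

**Techniques:** Combining bandit learners is the subject of corralling (Agarwal et al., 2017). Our combination is different because it leaves most base learners untrained. Subsampling the children of a tree, at a polylogarithmic price per level, is an idea from edit-distance estimation (Andoni et al., 2010). Our layers follow the pattern of online boosting (Beygelzimer et al., 2015). Our time intervals adapt the geometric covers of Daniely et al. (2015), and our scheduler solves a version of the winner-picking problem of Awerbuch et al. (1996). Lemma 10 is the implicit-exploration analysis of Neu (2015) with the fixed-share prior of Herbster and Warmuth (1998). It is applied to comparisons, in the spirit of Ailon et al. (2014).

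## 2 Preliminaries

**Notations:** We write $[n]=\{1,\dots,n\}$ and $a\vee b=\max\{a,b\}$, and $\|\cdot\|$ is the sup norm. Let $\mathcal X=[0,1]^D$, $\mathcal A=[0,1]^d$, and
$$\Pi=\{\pi:\mathcal X\to\mathcal A:\ \|\pi(x)-\pi(x')\|\le\|x-x'\|^\alpha\ \text{ for all }x,x'\}.$$
Set $p=D/\alpha$, $q=p\vee d$ and $L=\ln^2T$. Let $\bar T$ be the power of two in $[T,2T)$. We treat $D,d,\alpha$ as constants and assume that $T$ is known and sufficiently large.

We consider three problems. In each, the learner sees $x_t$ before acting.

**P1 (two-point):** It picks $a,a'\in\mathcal A$, pays $(\ell_t(a)+\ell_t(a'))/2$, and observes $\ell_t(a)-\ell_t(a')$.

**P2 (one-sided, $d=1$):** It picks $a$, pays $\ell_t(a)$, and observes $\ell_t$ on $[a,1]$.

**P3 (one-point):** It picks $a$, then pays and observes $\ell_t(a)$.

The regret is
$$R_T=\sup_{\pi\in\Pi}\ \mathbb E\sum_{t=1}^T\big(\text{payment}_t-\ell_t(\pi(x_t))\big).$$
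We make two assumptions.

**(1) Lipschitz losses:** Each $\ell_t:\mathcal A\to[0,1]$ is $1$-Lipschitz.

**(2) Oblivious adversary:** The sequence $(x_t,\ell_t)_{t\le T}$ is fixed in advance.

No relation between contexts and losses is assumed. An adversary is called *reactive* if $\ell_t$ may depend on the learner's earlier actions.

One primitive covers all three problems. A *mixed action* is a finitely supported distribution on $\mathcal A$, and losses extend to mixed actions linearly. A *duel* of mixed actions $(b,b')$ is charged $(\ell_t(b)+\ell_t(b'))/2$. It returns a number $Y=Y_t(b,b',\omega_t)$ with mean $\ell_t(b)-\ell_t(b')$, where $\omega_t$ is a fresh independent seed.

**Fact 1.** *Each of P1–P3 can implement a duel whose expected payment equals its charge, with*
$$|Y|\le2\operatorname{diam}(\operatorname{supp}b\cup\operatorname{supp}b')+\sigma.$$
*Here $\sigma=0$ for P1 and P2, and $\sigma=2$ for P3.*

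To see this, draw $a\sim b$ and $a'\sim b'$. In P1, play both and return the difference. In P2, toss a fair coin: either play the smaller action and return $2(\ell_t(a)-\ell_t(a'))$, or play the larger and return $0$. In P3, toss a fair coin: either play $a$ and return $2\ell_t(a)$, or play $a'$ and return $-2\ell_t(a')$.

A *learner* has a state, which may be initialized at random. From the state, a context and a fresh seed, it *proposes* a duel. If the duel is played, the learner updates its state. A proposal may instead be discarded, which leaves the state unchanged.

**Definition 2.** *A class $\mathcal P$ of maps $Q\to A'$, where $Q\subseteq\mathcal X$ and $A'\subseteq\mathcal A$, is $(\rho,\delta)$-learnable within $A'$ if, for every horizon $n\le\bar T$, some learner using only actions in $A'$ has the following guarantee. For every fixed sequence of at most $n$ rounds with contexts in $Q$, and every $\pi\in\mathcal P$, with probability at least $1-\delta$,*
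$$\sum_{u\le t}\big(\mathrm{charge}_u-\ell_u(\pi(x_u))\big)\le\rho\sqrt n\qquad\text{for all }t.$$

## 3 Algorithms and Results

Section 3.1 presents the composition algorithm. Section 3.2 states the minimax rates that result from applying it recursively.

### 3.1 Sharing One Choice among Many Cells

Let $N$ be a power of two with $2\le N\le\bar T$. Suppose a context set is partitioned into at most $N$ *cells*, and there are at most $N$ *options*. For each cell $Q$ and option $j$, let $\mathcal P_{Q,j}$ be a class on $Q$ that is $(\rho,\delta)$-learnable within a common set $A'$. Suppose every duel within $A'$ has $|Y|\le r$, where $r>0$. Loss differences within $A'$ are then also at most $r$. We want to learn
$$\mathcal P=\{\pi:\ \text{there is an option }j\text{ with }\pi|_Q\in\mathcal P_{Q,j}\text{ for every cell }Q\}.\tag{1}$$

We describe the algorithm for a horizon $n\ge N$ that is a power of two.

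**Layers.** The algorithm maintains streams of mixed actions $b^0_t,\dots,b^H_t$. The stream $b^0$ is one fixed action. Layer $k$ turns $b^{k-1}$ into a stream $b^k$ whose regret is meant to be at most $G_k$. Set
$$\kappa=250(\rho+rL),\qquad\theta=\frac1{1200L^3},\qquad G_k=rn(1-\theta)^k,\qquad G_*=\frac{\kappa\sqrt{Nn}}{\theta^{3/2}},$$
and let $H=\min\{k\ge0:G_k\le G_*\}$. For $k\in[H]$, put
$$v_k=\frac{4\theta G_{k-1}}N,\qquad w_k=Lv_k,\qquad\gamma_k=\frac{n\kappa^2}{Nv_k^2},\qquad\lambda_{k,m}=\frac{m\kappa^2}{v_k^2}.$$
The *scale* $m$ ranges over the set $\mathcal M_k$ of powers of two in $[v_k/r,\,n/N]$.

**Blocks and chunks.** For each $m\in\{1,2,4,\dots,n/N\}$, cut time into *blocks* of $Nm$ rounds. The *rank* of round $t$ is the number of rounds up to $t$ whose context lies in the same cell. Two rounds belong to the same *$m$-chunk* if they have the same cell, the same block and the same value of $\lceil\mathrm{rank}/m\rceil$.

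A chunk has at most $m$ rounds. A cell with $n'$ rounds in a block contributes at most $n'/m+2$ chunks, so a block has at most $S=3N$ chunks. They occupy *slots* in $\mathbb Z_S$ in order of first appearance. By repeating options, we index the options by $\mathbb Z_S$ too.

**Labels.** Each round receives an independent label that decides which component acts:

- $\mathrm{train}(k,m)$ and $\mathrm{audit}(k,m)$ each have probability $\lambda_{k,m}$;
- $\mathrm{track}(k)$ has probability $\gamma_k$;
- $\mathrm{play}$ has the remaining probability, which is positive by (3) below.

Each chunk hosts a trial of a single option.

---
**Algorithm 1** Trial of option $j$ on an $m$-chunk in layer $k$

Start a new learner for $\mathcal P_{Q,j}$, where $Q$ is the chunk's cell, with horizon $\lceil2\lambda_{k,m}m\rceil$. Set $\widehat\Delta=0$.

**for** each round $t$ of the chunk, until the trial stops, **do**

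1. Obtain a proposal $(a,a')$. Let the *candidate* $c_t^{k,m}$ be the even mixture of $a$ and $a'$.
2. If the label is $\mathrm{train}(k,m)$, play the proposal and update the learner. Otherwise discard the proposal.
3. If the label is $\mathrm{audit}(k,m)$, duel $(b^{k-1}_t,c^{k,m}_t)$ and add $Y/\lambda_{k,m}$ to $\widehat\Delta$.
4. If $\widehat\Delta\ge v_k/2$, stop with *success*. Otherwise, stop if $\widehat\Delta\le-4w_k$ or the learner's horizon is used up.

After stopping, set $c_t^{k,m}=b_t^{k-1}$, and under either label duel this action with itself.

---

Each pair $(k,m)$ has its own scheduler, which assigns options to chunks.

---
**Algorithm 2** Scheduler

Give every option weight $1$.

**for** each block, toss a fair coin and **do** one of the following:

- *Test.* Draw $U$ uniformly from $\mathbb Z_S$ and assign option $i+U$ to slot $i$. At the end of the block, double the weight of every option whose trial succeeded.
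- *Use.* Draw one option with probability proportional to its weight, and assign it to every slot.

---

**Tracking.** Layer $k$ combines its candidates with $c^{k,0}_t:=b^{k-1}_t$. Let $\mathcal K_k=\{0\}\cup\mathcal M_k$, and call a sequence $e\in\mathcal K_k^n$ a *route*. Define a prior $\mu_k$ on routes as follows. Independently in each cell, the index starts at $0$. Before each round of that cell, it is redrawn uniformly from $\mathcal K_k$ with probability $1/n$.

Put $\beta_k=\sqrt{\gamma_kN/n}$. Let $P_t^k$ be the law of $e_t$ under the distribution proportional to
$$\mu_k(e)\exp\Big(-\beta_k\sum_{u<t}\hat h^k_u(e_u)\Big),$$
where the estimates $\hat h^k_u$ are defined in Algorithm 3. This law is computed online by the fixed-share recursion in each cell.

---
**Algorithm 3** Composition

**for** $t=1$ **to** $n$ **do**

1. For $k=1,\dots,H$, obtain the candidates from the current trials and set $b^k_t=\sum_{m\in\mathcal K_k}P_t^k(m)\,c_t^{k,m}$.
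2. Draw the label. A train or audit label is handled by the corresponding trial.
3. If the label is $\mathrm{play}$, duel $(b_t^H,b_t^H)$.
4. If the label is $\mathrm{track}(k)$, draw $I_t\sim P^k_t$, duel $(c_t^{k,I_t},b^k_t)$, and set
$$y_t=\frac{1+Y/r}2,\qquad\hat h^k_t(I_t)=\frac{y_t}{\gamma_kP^k_t(I_t)+\beta_k}.$$

All estimates not set in step 4 are zero.

---

**Theorem 3.** *There is an absolute constant $C_0$ such that the class (1) is $(\rho',\delta')$-learnable within $A'$, with*
$$\rho'=C_0L^6\sqrt N\,(\rho+r),\qquad\delta'=T^3(\delta+e^{-L}).$$

The parameters have the following roles. A trial looks for a gain of $v_k$ over $m$ rounds, and $\lambda_{k,m}$ is the training rate that makes such a gain visible. The threshold $-4w_k$ limits what a bad option can cost. The rate $\gamma_k$ is proportional to $G_{k-1}^{-2}$, so the inaccurate early layers rarely act.

### 3.2 The Minimax Exponents

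Hölder policies can be approximated by nested classes of the form (1). At each level, an option is a smaller ball of actions, and the cells are smaller cubes of contexts. Appendix C gives the construction.

**Theorem 4.** *Under Assumptions (1) and (2), there is an algorithm with*
$$R_T\le\exp\big(C\sqrt{\ln T\,\ln\ln T}\big)\cdot
\begin{cases}T^{1-1/(q\vee2)}&\text{for P1 and P2},\\ T^{1-1/(q+2)}&\text{for P3},\end{cases}$$
*where $C$ depends only on $D,d,\alpha$.*

These exponents are optimal.

**Theorem 5.** *For every algorithm, some sequence satisfying Assumptions (1) and (2) forces $R_T=\Omega(T^{1-1/(q\vee2)})$ for P1 and P2, and $R_T=\Omega(T^{1-1/(q+2)})$ for P3.*

They cannot be attained in general without Assumption (2).

**Theorem 6.** *For every algorithm, some reactive adversary satisfying Assumption (1) forces $R_T=\Omega(T^{1-1/(p+d)})$ for P1, and $R_T=\Omega(T^{1-1/(p+d+2)})$ for P3.*

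In Theorem 6, the supremum over policies is outside the expectation. The usual analyses of importance-weighted exponential weights bound this quantity even for reactive adversaries. No analysis with that property can prove Theorem 4 for P3, or for P1 when $p+d>2$.

The main weakness of Theorem 4 is its subpolynomial factor, which is large. The theorem identifies the exponent, and we do not claim that the algorithm is practical.

## 4 Theoretical Analysis

This section states four lemmas and then proves Theorem 3. The lemmas are proved in Appendix B, and the other theorems in Appendices C and D.

Fix a sequence of $n$ rounds and a policy $\pi\in\mathcal P$ with option $j^*$. For a stream $b$, write
$$\mathrm{Reg}_t(b)=\sum_{u\le t}\big(\ell_u(b_u)-\ell_u(\pi(x_u))\big).$$
We will show by induction on $k$ that
$$\mathrm{Reg}_t(b^k)\le G_k\qquad\text{for all }t\le n.\tag{2}$$

The idea is as follows. If $b^{k-1}$ has large regret, then $j^*$ would succeed on at least a constant times $NL$ chunks. One random test per option and test block then lets the scheduler collect $N$ successes. These need not come from $j^*$, since every success is a real gain over $b^{k-1}$. The layer therefore removes a fraction $\theta$ of the regret without estimating the value of any option.

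Assume $H\ge1$. Since $\gamma_k=\frac\theta{16}(G_*/G_{k-1})^2$ and $G_{H-1}>G_*$, summing geometric series gives
$$\sum_k\gamma_k\le\frac1{16},\qquad\sum_k\gamma_kG_{k-1}\le\frac{G_*}{16},\qquad\sum_{m\in\mathcal M_k}\lambda_{k,m}\le2\gamma_k.\tag{3}$$
The definitions also give
$$v_k\ge\kappa\ge r,\qquad\lambda_{k,m}m\ge(\kappa/r)^2>16L,\qquad\gamma_kn\ge L,\qquad H\le1200L^4.\tag{4}$$
The second inequality uses $m\ge v_k/r$, and the third uses $v_k\le rn/N$. The number of scales is at most $\log_2n+1\le L/4$.

For layer $k$, put $g_u=\ell_u(b_u^{k-1})-\ell_u(\pi(x_u))$. Call a chunk *good* if the sum of $g_u$ over it is at least $v_k$, and the sum over each of its initial segments is at least $-3w_k$. The first lemma is deterministic.

**Lemma 7.** *If $\mathrm{Reg}_t(b^{k-1})\ge G_{k-1}/2$, then for some $m\in\mathcal M_k$, the blocks of scale $m$ that end by time $t$ contain at least $96LS$ good $m$-chunks.*

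We need to speak about options that were not tried. For every layer, chunk and option, define a *virtual trial* that runs Algorithm 1 with its own initial state and proposal seeds. It uses the actual labels, the actual seeds $\omega_t$ and the actual stream $b^{k-1}$. The real trial on a chunk is the virtual trial selected by the scheduler.

For a virtual trial with candidates $c_u$, let $\Delta_t$ be the sum of $\ell_u(b^{k-1}_u)-\ell_u(c_u)$ over the rounds $u\le t$ of its chunk.

**Lemma 8.** *With probability at least $1-6n\delta-108nNe^{-L}$, all virtual trials of layer $k$ satisfy the following.*

- *(a) $\Delta_t\ge-5w_k$ for all $t$.*
- *(b) If the trial succeeds, its final value of $\Delta$ is at least $3v_k/8$.*
- *(c) If the chunk is good and the option is $j^*$, the trial succeeds.*

For a fixed pair $(k,m)$, let $z_{s,i,j}$ indicate the success of the virtual trial of option $j$ in slot $i$ of block $s$. Set it to zero for empty slots. Obliviousness makes this table independent of the scheduler's coins.

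**Lemma 9.** *With probability at least $1-3e^{-L}$, the following holds for every $s_0$. If $\sum_{s\le s_0}\sum_iz_{s,i,j^*}\ge96LS$, then at least $N$ real trials of the pair $(k,m)$ succeed in the first $s_0$ blocks.*

A *switch* of a route is a change of index between consecutive rounds of one cell, counting a change from the initial index $0$.

**Lemma 10.** *With probability at least $1-4e^{-L}$, for all $t\le n$ and all routes $e$ with at most $2N$ switches,*
$$\sum_{u\le t}\big(\ell_u(b^k_u)-\ell_u(c_u^{k,e_u})\big)\le Nv_k/8.$$

**Proof of Theorem 3.** If $n<N$, a fixed action has regret at most $rn\le r\sqrt{Nn}$. Otherwise, round $n$ up to a power of two, at the cost of a factor $\sqrt2$, and pad the sequence to length $n$. If $H=0$, the regret is at most $rn\le G_*$. So assume $H\ge1$.

We work on the event that Lemmas 8–10 hold for all layers and scales. Inequality (2) holds for $k=0$ because loss differences are at most $r$. Suppose it holds for $k-1$, and fix $t$. Note that $Nv_k=4\theta G_{k-1}$.

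If $\mathrm{Reg}_t(b^{k-1})<G_{k-1}/2$, apply Lemma 10 to the route $e\equiv0$. This gives
$$\mathrm{Reg}_t(b^k)\le\tfrac12G_{k-1}+\tfrac\theta2G_{k-1}\le G_k.$$

Otherwise, take the scale $m$ from Lemma 7. By Lemma 8(c) and Lemma 9, there are $N$ chunks of scale $m$, all contained in $[t]$, whose real trials succeeded. Let $e$ equal $m$ on these chunks and $0$ elsewhere. It has at most $2N$ switches. Lemmas 8(b) and 10 give
$$\mathrm{Reg}_t(b^k)\le\mathrm{Reg}_t(b^{k-1})-\frac{3Nv_k}8+\frac{Nv_k}8\le(1-\theta)G_{k-1}=G_k.$$
This proves (2).

It remains to bound the charges. Let $\bar R_t$ be the cumulative regret up to time $t$, with each charge replaced by its conditional mean over that round's label and index $I_u$. The mean charge is $\ell_u(b^H_u)$ under $\mathrm{play}$ and $\ell_u(b^k_u)$ under $\mathrm{track}(k)$. The charges under $\mathrm{train}(k,m)$ and $\mathrm{audit}(k,m)$ add up to
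$$2\ell_u(b_u^{k-1})+\tfrac32\big(\ell_u(c^{k,m}_u)-\ell_u(b_u^{k-1})\big).$$
There are at most $3n/m$ chunks of scale $m$. Hence (2), (3) and Lemma 8(a) give
$$\bar R_t\le G_H+\sum_k\Big(\gamma_kG_k+4\gamma_kG_{k-1}+\sum_{m\in\mathcal M_k}\frac32\lambda_{k,m}\cdot\frac{3n}m\cdot5w_k\Big).$$
Since $\lambda_{k,m}n/m=\gamma_kN$, the inner sum is at most $22.5\,L^2\theta\gamma_kG_{k-1}\le\gamma_kG_{k-1}$. By (3), $\bar R_t\le G_*+6G_*/16$.

By Lemma 11, with probability at least $1-2e^{-L}$, the actual regret exceeds $\bar R_t$ by at most $4r\sqrt{nL}\le G_*/2$ for all $t$. It is therefore at most
$$2G_*=O\big(L^{11/2}(\rho+r)\sqrt{Nn}\big).$$
By (4), the total failure probability is $O(L^4nN)(\delta+e^{-L})$. This is at most $T^3(\delta+e^{-L})$ for large $T$. ∎

## 5 Open Questions

Several questions remain. First, we do not know whether the subpolynomial factor in Theorem 4 can be made polylogarithmic. Our recursion loses a power of $L$ at every level.

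Second, smoothness above one is only partly covered. When $p\le d$, the lower bounds in Theorem 5 need only constant policies, so our rates are optimal for every subclass of $\Pi$ that contains the constants. For smoother policies on high-dimensional contexts, the exponent is open.

Finally, the algorithm needs to know $\alpha$, and it is improper, since different cells may follow different options. It would be useful to know whether either feature is necessary.

## A Technical Tools

Let $(\mathcal F_u)$ be a filtration, let $\xi_u$ be $\mathcal F_{u+1}$-measurable, and write $\mathbb E_u=\mathbb E[\,\cdot\mid\mathcal F_u]$. We use Ville's inequality: a nonnegative supermartingale started at $1$ ever exceeds $e^L$ with probability at most $e^{-L}$.

**Lemma 11.** *Suppose $|\xi_u|\le r$ and $\Pr[\xi_u\ne0\mid\mathcal F_u]\le\lambda$ for $u\in[m]$, where $\lambda m\ge L$. With probability at least $1-2e^{-L}$, for all $t\le m$,*
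$$\Big|\sum_{u\le t}(\xi_u-\mathbb E_u\xi_u)\Big|\le4r\sqrt{\lambda mL}.$$

**Proof.** Freedman's (1975) inequality concerns a martingale started at zero, with increments at most $R$ and total conditional variance at most $V$. It ever reaches $x$ with probability at most $\exp(-x^2/(2V+2Rx/3))$. Apply this to both signs, with $R=2r$, $V=\lambda mr^2$ and $x=4r\sqrt{\lambda mL}$. ∎

**Lemma 12.** *Suppose $\xi_u\in[0,1]$. Each of the following holds for all $t$ simultaneously, with probability at least $1-e^{-L}$:*
$$\sum_{u\le t}\xi_u\le2\sum_{u\le t}\mathbb E_u\xi_u+L,\qquad\sum_{u\le t}\xi_u\ge\frac12\sum_{u\le t}\mathbb E_u\xi_u-L.$$

**Proof.** On $[0,1]$ we have $e^x\le1+2x$ and $e^{-x}\le1-x/2$. Hence $\exp\sum(\xi_u-2\mathbb E_u\xi_u)$ and $\exp\sum(\frac12\mathbb E_u\xi_u-\xi_u)$ are supermartingales. Apply Ville's inequality. ∎

## B Missing Proofs in Section 4

We drop the layer index from $v,w,\gamma,\beta,\mu,P,\hat h$, and write $\lambda=\lambda_{k,m}$.

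Except in the proof of Lemma 9, the $\sigma$-field $\mathcal F_t$ contains all scheduler seeds, all initial states, all randomness of rounds before $t$, and the proposal seeds of round $t$. Thus all streams and all virtual candidates at time $t$ are $\mathcal F_t$-measurable. The label, the seed used to draw $I_t$, and $\omega_t$ are independent of $\mathcal F_t$.

### B.1 Proof of Lemma 7

There are at most $3N$ chunks of the top scale $n/N$. Restrict one of them to $[t]$. Let $\Sigma_0=0,\Sigma_1,\dots$ be the partial sums of $g$ along it, and let $\Gamma$ be the total.

For each integer $1\le i\le\Gamma/(2w)$, let $e_i$ be the first index with $\Sigma_{e_i}\ge(2i-1)w$. Let $f_i$ be the last index before $e_i$ with $\Sigma_{f_i}\le(2i-2)w$. Call $(f_i,e_i]$ a *run*. Its sum is at least $w$.

Since $|g_u|\le r\le w$, the partial sums on $[f_i,e_i]$ lie in $[(2i-2)w-r,\ (2i-1)w+r]$. So every subinterval of a run has sum at least $-3w$. Also $\Sigma_{e_i}\le2iw$, which gives $f_{i+1}\ge e_i$. The runs are therefore disjoint. Over all top-scale chunks, their number is at least
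$$\frac{G_{k-1}}{4w}-3N=75L^2N-3N.$$

Chunks of successive scales are nested, and $1$-chunks are single rounds. A $2m$-chunk splits into at most three $m$-chunks, because it is cut by at most one rank threshold and one time threshold.

Partition a run by assigning each round to its chunk of largest scale that is contained in the run. Below the top scale, the parent of such a chunk meets the run without being contained in it. There are at most two such parents at each scale, and each contributes at most two children. So the partition has at most four chunks per scale, and at most $L$ in total. One of them has sum at least $w/L=v$, and it is good.

There are at most $L/4$ scales. Hence some scale $m$ has at least $300LN-12N/L$ good chunks inside $[t]$. At most $3N$ of them lie in an unfinished block, which leaves at least $288LN=96LS$. Finally, the existence of a good $m$-chunk implies $mr\ge v$, so $m\in\mathcal M_k$. ∎

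### B.2 Proof of Lemma 8

A chunk is a deterministic set of at most $m$ rounds. Note that $\sqrt{m/\lambda}=v/\kappa$. For each virtual trial, apply Lemma 11 to three sequences:

- the indicator of the train label;
- $Y$ times the indicator that the trial is running and the label is audit;
- $\ell_u(c_u)-\ell_u(\pi(x_u))$ times the indicator that the trial is running and the label is train.

The layer has at most $\sum_m3n/m\le6n$ chunks and $3N$ options. All these bounds therefore hold except with probability $108nNe^{-L}$.

By the first bound and (4), each chunk has fewer than $2\lambda m$ train labels. So no trial exhausts its horizon. By the second,
$$|\widehat\Delta_t-\Delta_t|\le4r\sqrt{mL/\lambda}\le v/8\qquad\text{for all }t.\tag{5}$$

Part (b) follows from (5), because $\Delta$ is constant after stopping. For (a), we have $\widehat\Delta>-4w$ at the start of every round in which the trial is running. Hence $\Delta_t\ge-4w-v/8-r\ge-5w$.

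For (c), consider a trial of $j^*$ and condition on all labels. The train-labelled rounds of its chunk, truncated at the horizon, form a fixed sequence. The learner's seeds and the seeds $\omega_u$ are independent of the labels. The horizon is at most $3\lambda m\le n$. By Definition 2, with probability at least $1-\delta$, the learner's regret on every prefix of this sequence is at most $\rho\sqrt{3\lambda m}$. This covers the prefix at which the trial stops, however that time is determined. A union bound over chunks costs $6n\delta$.

Combine this with the third sampling bound. For every $t$ up to and including the stopping round, summing over the chunk,
$$\sum_{u\le t}\big(\ell_u(c_u)-\ell_u(\pi(x_u))\big)\le(2\rho+4r\sqrt L)\sqrt{m/\lambda}\le v/8.$$
Together with (5), this gives $\widehat\Delta_t\ge\sum_{u\le t}g_u-v/4$. On a good chunk, the right side always exceeds $-4w$, and at the last round it is at least $3v/4$. The trial therefore succeeds. ∎

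### B.3 Proof of Lemma 9

Layers below $k$ use feedback only from rounds carrying their own labels. In those rounds, the duel is determined by those layers alone. Since the losses are fixed, $b^{k-1}$ does not depend on any scheduler of layer $k$. Neither, then, do the virtual trials of layer $k$.

Condition on all randomness except the seeds of scheduler $(k,m)$. The table $z$ is now fixed. Let $\mathbb E_s$ denote expectation given the scheduler's choices before block $s$, and let $\varpi_s$ be its normalized weights. Define three variables in $[0,1]$:

- $V_s=z_{s,j^*-U,j^*}$ in a test block, and $0$ otherwise;
- $X_s=\sum_j\varpi_s(j)z_{s,j-U,j}$ in a test block, and $0$ otherwise;
- $Z_s$ is the fraction of successful slots in a use block, and $0$ otherwise.

Then
$$\mathbb E_sV_s=\frac1{2S}\sum_iz_{s,i,j^*},\qquad\mathbb E_sX_s=\mathbb E_sZ_s=\frac1{2S}\sum_{i,j}\varpi_s(j)z_{s,i,j}.$$
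Apply the lower bound of Lemma 12 to $V$ and $Z$, and the upper bound to $X$. All sums below are over $s\le s_0$.

The hypothesis gives $\sum V_s\ge23L$. The total weight is multiplied by $1+X_s$ in block $s$, and $j^*$ ends with weight $2^{\sum V_s}$. Thus $S\exp(\sum X_s)\ge2^{23L}$. Since $\ln S\le L$, we get $\sum X_s\ge14L$.

It follows that $\sum\mathbb E_sZ_s\ge6L$, and then $\sum Z_s\ge2L$. The number of successes is at least $S\sum Z_s\ge N$. ∎

### B.4 Proof of Lemma 10

Let $\chi_u$ indicate the label $\mathrm{track}(k)$. Given this label and $I_u=m$, the mean of $y_u\in[0,1]$ is
$$h_u(m)=\frac12+\frac{\ell_u(c_u^{k,m})-\ell_u(b_u^k)}{2r}.$$
By the definition of $b^k_u$, we have $\mathbb E_u[\chi_uy_u]=\gamma/2$.

A route with at most $2N$ switches has
$$\mu(e)\ge(n|\mathcal K_k|)^{-2N}(1-1/n)^n\ge e^{-3NL}.$$
Apply $e^{-x}\le1-x+x^2/2$, valid for $x\ge0$, to the total weight of all routes. This gives the exponential-weights inequality
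$$\sum_{u\le t}\langle P_u,\hat h_u\rangle\le\sum_{u\le t}\hat h_u(e_u)+\frac{3NL}\beta+\frac\beta2\sum_{u\le t}\sum_mP_u(m)\hat h_u(m)^2.$$
We have $P_u(m)\hat h_u(m)\le1/\gamma$ and $\gamma\langle P_u,\hat h_u\rangle=\chi_uy_u-\beta\sum_m\hat h_u(m)$. Therefore
$$\frac1\gamma\sum_{u\le t}\chi_uy_u\le\sum_{u\le t}\hat h_u(e_u)+\frac{3NL}\beta+\frac{3\beta}{2\gamma}\sum_{u\le t}\sum_m\hat h_u(m).\tag{6}$$

Next, $y_u\le1$ and $x/(1+x)\le\ln(1+x)$ imply
$$e^{\beta\hat h_u(m)}\le1+\frac{\beta\chi_uy_u\mathbf 1\{I_u=m\}}{\gamma P_u(m)}.$$
Hence $\mathbb E_ue^{\beta\hat h_u(m)}\le e^{\beta h_u(m)}$. At most one coordinate of $\hat h_u$ is nonzero and $|\mathcal K_k|\le L$, so also $\mathbb E_ue^{\beta\sum_m\hat h_u(m)}\le e^{\beta L}$.

Apply Ville's inequality to the two supermartingales
$$\sum_e\mu(e)\exp\Big(\beta\sum_{u\le t}(\hat h_u-h_u)(e_u)\Big)\qquad\text{and}\qquad\exp\Big(\beta\sum_{u\le t}\Big(\sum_m\hat h_u(m)-L\Big)\Big),$$
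and apply Lemma 11 to $\chi_uy_u$. With probability at least $1-4e^{-L}$, for all $t$ and all routes with at most $2N$ switches,
$$\sum_{u\le t}(\hat h_u-h_u)(e_u)\le\frac{4NL}\beta,\qquad\sum_{u\le t}\sum_m\hat h_u(m)\le Ln+\frac L\beta,\qquad\sum_{u\le t}\chi_uy_u\ge\frac{\gamma t}2-4\sqrt{\gamma nL}.$$
Insert these bounds into (6), and use $\beta=\sqrt{\gamma N/n}$ and $\gamma n\ge1$:
$$\sum_{u\le t}\Big(\frac12-h_u(e_u)\Big)\le\frac{7NL}\beta+\frac{3\beta Ln}{2\gamma}+\frac{3L}{2\gamma}+4\sqrt{\frac{nL}\gamma}\le14L\sqrt{\frac{Nn}\gamma}.$$
Multiply by $2r$. Since $\sqrt{Nn/\gamma}=Nv/\kappa$, the resulting bound is $28rLNv/\kappa\le Nv/8$. ∎

## C Proof of Theorem 4

Let $\varepsilon=T^{-1/(q\vee2)}$ for P1 and P2, and $\varepsilon=T^{-1/(q+2)}$ for P3. Put
$$B=\big\lceil\sqrt{\ln T\,\ln\ln T}\big\rceil,\qquad r_i=2^{-Bi},\qquad N=2^{\lceil(B+1)q\rceil},\qquad h=\min\{i:r_i\le\varepsilon\}.$$
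Then $1\le h\le1+(\log_2T)/B$, and $N\le T$ for large $T$.

**The nested classes.** A *level-$i$ cube* is a cell of the dyadic partition of $\mathcal X$ with side $2^{-\lceil Bi/\alpha\rceil}$. Every $\pi\in\Pi$ varies by at most $r_i$ on it. It contains at most $2^{D(B/\alpha+1)}\le N$ cubes of level $i+1$.

For $a\in\mathcal A$, the box $\{a'\in\mathcal A:\|a'-a\|\le2r_i\}$ contains an $r_{i+1}$-net $\mathcal N_i(a)$ of size at most $2^{(B+1)d}\le N$.

For $0\le i\le h$, a level-$(i+1)$ cube $Q$ and $a\in\mathcal A$, define a class $\mathcal P_i(Q,a)$ on $Q$:

- $\mathcal P_h(Q,a)$ contains only the constant map $a$.
- For $i<h$, $\mathcal P_i(Q,a)$ is the class (1) whose cells are the level-$(i+2)$ cubes $Q'\subseteq Q$, whose options are the points $a'\in\mathcal N_i(a)$, and whose base classes are $\mathcal P_{i+1}(Q',a')$.

Let $\mathcal P$ be the class (1) with a single option, the level-$1$ cubes $Q$ as cells, and base classes $\mathcal P_0(Q,0)$.

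**Approximation.** We claim that if $\pi\in\Pi$ stays within $2r_i$ of $a$ on a level-$(i+1)$ cube $Q$, then some member of $\mathcal P_i(Q,a)$ is uniformly within $2r_h$ of $\pi$ on $Q$.

This is immediate for $i=h$. For $i<h$, pick $x_0\in Q$ and $a'\in\mathcal N_i(a)$ within $r_{i+1}$ of $\pi(x_0)$. Then $\pi$ stays within $2r_{i+1}$ of $a'$ on all of $Q$. The same option $a'$ therefore works in every subcube, and the claim follows by induction. In particular, $\mathcal P$ approximates every policy in $\Pi$ to within $2\varepsilon$.

**Learnability.** The class $\mathcal P_i(Q,a)$ and its learner use only actions within $\sum_{i'\ge i}2r_{i'}\le4r_i$ of $a$. By Fact 1, we may take $r=16r_i+\sigma$ at level $i$. The classes $\mathcal P_h$ are $(0,0)$-learnable.

Put $\Lambda=C_0L^6\sqrt N$. Applying Theorem 3 at $h+1$ levels shows that $\mathcal P$ is $(\rho,\delta)$-learnable with
$$\rho\le2\sum_{i=0}^{h-1}\Lambda^{i+2}(16r_i+\sigma),\qquad\delta\le(2T^3)^{h+1}e^{-L}\le\frac1T.$$
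The last inequality holds for large $T$ because $h=o(\ln T)$. For $i<h$,
$$\Lambda^{i+2}\le\Lambda^2\big(C_0L^62^{(q+1)/2}\big)^h\,r_i^{-q/2}=e^{O(\sqrt{\ln T\ln\ln T})}\,r_i^{-q/2}.$$
Since $\varepsilon<r_i\le1$ for these $i$, we conclude that
$$R_T\le2\varepsilon T+1+e^{O(\sqrt{\ln T\ln\ln T})}\big((1\vee\varepsilon^{1-q/2})+\sigma\varepsilon^{-q/2}\big)\sqrt T.$$
Substituting $\varepsilon$ and $\sigma$ proves the theorem. ∎

## D Proofs of Theorems 5 and 6

The oblivious constructions use standard ideas (Auer et al., 2002; Kleinberg, 2004; Hazan and Megiddo, 2007). For P3 we use clipped Gaussian losses, as in Gerchinovitz and Lattimore (2016). In each construction, averaging shows that some fixed value of the hidden parameters attains the stated bound. Below, $c>0$ is a sufficiently small constant.

Let $0<\varepsilon\le1/8$. There are $M\ge(2\varepsilon)^{-p}$ contexts with pairwise $\|x-x'\|^\alpha\ge2\varepsilon$. There are $K\ge(8\varepsilon)^{-d}$ disjoint open balls of radius $2\varepsilon$ in $\mathcal A$, with centres $a_j$. With $\mathbf e_1$ the first basis vector, define
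$$\tau(u)=\max\{\varepsilon-\|u\|,0\},\qquad\phi_j(a)=\tau(a-a_j-\varepsilon\mathbf e_1)-\tau(a-a_j+\varepsilon\mathbf e_1).$$
Any sum of the $\phi_j$ with coefficients in $\{0,\pm1\}$ is $1$-Lipschitz.

For any signs $\xi_x$ on the $M$ contexts, the map $x\mapsto a_j+\varepsilon\xi_x\mathbf e_1$ extends to a policy in $\Pi$. Indeed, apply McShane's extension to $x\mapsto\varepsilon\xi_x$ in the metric $\|x-x'\|^\alpha$, and truncate to $[-\varepsilon,\varepsilon]$.

For P3, we use losses
$$\ell_t(a)=\operatorname{clip}_{[0,1]}\big(\tfrac12+Z_t-f_t(a)\big)\tag{7}$$
with independent standard normal $Z_t$ and $1$-Lipschitz $f_t$. We reveal $f_t(a)-Z_t$ at the played action, which can only help the learner. The mean loss is $\frac12-\psi(f_t(a))$, where $\psi$ is odd and $\psi'(u)=\Pr[|Z_t-u|\le\frac12]\in[\frac13,1]$ for $|u|\le\frac12$.

### D.1 Proof of Theorem 6

Present the $M$ contexts cyclically, and draw independent uniform signs $\xi_{x,j}$. A *visit* to $(x,j)$ is a round with context $x$ in which an action lies in ball $j$. A pair is *live* if it has had fewer than $\nu$ earlier visits. Put
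$$f_t=\sum_{j:\ (x_t,j)\text{ live}}\xi_{x_t,j}\,\phi_j.$$
Let $\pi_j\in\Pi$ extend $x\mapsto a_j+\varepsilon\xi_{x,j}\mathbf e_1$. Then $f_t(\pi_j(x_t))$ equals $\varepsilon$ if $(x_t,j)$ is live, and $0$ otherwise.

**P1.** Take $\nu=1$, $\ell_t=\frac12-f_t$ and $\varepsilon=cT^{-1/(p+d)}$, so that $K\ge8$ and $MK\ge8T$. Given the history, the signs of live pairs are still uniform. The learner therefore pays $\frac12$ per round in expectation.

In each context, at most $2\lceil T/M\rceil\le K/2$ pairs ever cease to be live. The regret against $\pi_j$, averaged over $j$, is thus at least $\varepsilon T/2$.

**P3.** Use (7) with $\nu=\lfloor1/(1200\varepsilon^2)\rfloor$ and $\varepsilon=cT^{-1/(p+d+2)}$, so that $\nu\ge1$, $K\ge4$ and $MK\nu\ge4T$. In each context, at most $\lceil T/M\rceil/\nu\le K/2$ pairs cease to be live. Averaged over $j$, the policy $\pi_j$ gains at least $\varepsilon T/6$ relative to the constant loss $\frac12$.

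The likelihood factorizes over pairs. The posterior mean of $\xi_{x,j}$ is $\tanh(\sum\phi_j(a)\,o)$, where the sum is over live visits with action $a$ and observation $o$. This is a martingale. Its increment at a live visit has conditional second moment at most $2\varepsilon^2$, and its other increments are zero. By Doob's inequality, its expected maximal square is at most $8\varepsilon^2$ times the expected number of live visits.

Let $\zeta_t$ be the posterior mean, just before round $t$, for the live pair visited in that round. Set $\zeta_t=0$ if there is no such pair. Each pair has at most $\nu$ live visits, so
$$\sum_t\mathbb E\zeta_t^2\le8\nu\varepsilon^2T\le T/150.$$
The learner's expected gain is at most $\varepsilon\sum_t\mathbb E|\zeta_t|\le\varepsilon T/12$. Its regret is therefore at least $\varepsilon T/12$. ∎

### D.2 Proof of Theorem 5

**P1 and P2.** We prove three bounds. The first two hold even with full information.

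1. Take $\varepsilon=1/8$, a single context, and $\ell_t=\frac12-\xi_t\phi_1$ with independent uniform signs. The learner pays $T/2$ in expectation. The best constant policy gains $\varepsilon\,\mathbb E|\sum_t\xi_t|=\Omega(\sqrt T)$.

2. Use the same losses with $\varepsilon=cT^{-1/p}$, so that $M\ge T$, and present $T$ distinct contexts. Some policy gains $\varepsilon$ in every round. The regret is $\Omega(T^{1-1/p})$.

3. For P1, take $\varepsilon=cT^{-1/d}$, so that $K\ge4T$. Let every loss be $\frac12-\tau(\cdot-a_J)$, with $J$ uniform in $[K]$. On the constant loss $\frac12$, the learner touches at most $2T$ balls. With probability at least $1/2$ it misses ball $J$, and then the two runs coincide. The regret against the constant policy $a_J$ is at least $\varepsilon T/2=\Omega(T^{1-1/d})$.

For P2 we have $d=1$, so the first two bounds suffice.

**P3.** We prove two bounds.

1. Use the P3 construction of Section D.1 with a single ball and $\varepsilon=cT^{-1/(p+2)}$, so that $M\nu\ge T$. Each context appears at most $\nu$ times, so its pair is live whenever the context appears. The adversary is therefore oblivious. The policy gains at least $\varepsilon T/3$, and the learner gains at most $\varepsilon T/12$. The regret is $\Omega(T^{1-1/(p+2)})$.

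2. Use (7) with $f_t=\tau(\cdot-a_J)$ and $\varepsilon=cT^{-1/(d+2)}$, so that $K\ge4\vee4\varepsilon^2T$. Let $n_j$ count the plays in ball $j$. Let $\mathbb P_j$ be the law of the history when $J=j$, and $\mathbb P_0$ its law when $f_t=0$. Then $\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le\varepsilon^2\mathbb E_0[n_j]/2$. The inequalities of Pinsker and Jensen give
$$\frac1K\sum_j\mathbb E_j[n_j]\le\frac TK+\frac{\varepsilon T}2\sqrt{\frac TK}\le\frac T2.$$
The regret against $a_J$ is at least $\psi(\varepsilon)T/2=\Omega(T^{1-1/(d+2)})$.

Taking the largest bound for each problem completes the proof. ∎
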